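\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}^d_0}
\newcommand{\DD}{\mathcal{D}^d_0}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On the Correlation Number of Latin Hypercube Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the correlation number of a Latin hypercube sample of $N$ points in dimension $d$, that is, the least $\gamma$ for which the sample is $\gamma$-negatively dependent with respect to differences of anchored boxes. Gnewuch and Hebbinghaus bounded it by $e^d$, and Doerr and Gnewuch showed that for $N=d$ it is at least of order $\sqrt d$. We close this gap. With $\Gamma_n=\frac{n!}{n^n}(1-\frac1n)^{-n(n-1)}$ and $\Gamma_1=1$, the correlation number is always at most $\Gamma_{\min\{d,N\}}$, and equality holds if $N\le d$. Its maximum over all sample sizes is therefore exactly $\Gamma_d\sim\sqrt{2\pi d/e}$. We also prove that for $N\ge 2d$ it is bounded by an absolute constant.
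\end{abstract}

\section{Introduction}

Stratified random points are usually spread more evenly than independent ones, but their dependencies make it harder to prove that they are well distributed with high probability. One way around this is to compare certain joint probabilities with their values under independence. If the two differ by at most a factor $\gamma$ in the appropriate direction, then Chernoff--Hoeffding bounds remain valid at the price of this factor, see \cite{PS97,GH21}.

\begin{definition}
Let $\gamma\ge1$. Random variables $T_1,\dots,T_N$ with values in $\{0,1\}$ are \emph{upper $\gamma$-negatively dependent} if
\[
\PP(T_n=u\text{ for all }n\in J)\le\gamma\prod_{n\in J}\PP(T_n=u)
\qquad\text{for all }\emptyset\ne J\subseteq[1..N]
\]
holds with $u=1$, and \emph{lower $\gamma$-negatively dependent} if it holds with $u=0$. They are \emph{$\gamma$-negatively dependent} if they have both properties.
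\end{definition}

In discrepancy theory, $T_n$ records whether the $n$th point belongs to a given test set. Chaining arguments lead to test sets that are differences of two boxes.

\begin{definition}[\cite{GH21,DG21}]
Let $\CC$ be the family of anchored boxes $[0,a)$, $a\in[0,1]^d$, and let $\DD$ consist of all $B\setminus A$ with $A,B\in\CC$. Let $\mathcal S$ be one of these families. Random points $\X=(X_n)_{n=1}^N$ in $[0,1)^d$ are \emph{$\mathcal S$-$\gamma$-negatively dependent} if $\one_D(X_1),\dots,\one_D(X_N)$ are $\gamma$-negatively dependent for every $D\in\mathcal S$. The least such $\gamma$ is the \emph{$\mathcal S$-correlation number} $\gamma_{\mathcal S}(\X)$.
\end{definition}

Let $\X$ be a Latin hypercube sample. Gnewuch and Hebbinghaus \cite{GH21} proved that $\gamma_{\CC}(\X)=1$ and $\gamma_{\DD}(\X)\le e^d$. They also showed \cite[Theorem~4.4]{GH21} that any $N$ uniformly distributed, $\DD$-$\gamma$-negatively dependent points have a star discrepancy $D_N^*$ with
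\begin{equation}\label{eq:disc}
\PP\Bigl(D^*_N>\tau\sqrt{d/N}\Bigr)\le\gamma\exp\bigl(-(1.6741\,\tau^2-10.7042)\,d\bigr)
\qquad\text{for all }\tau>0.
\end{equation}
Other sampling schemes are treated in \cite{WGH20}, and the numerical constants in \eqref{eq:disc} were refined in \cite{GPW21}. For recent progress on the existence of point sets with small star discrepancy, see \cite{Suz26}.

Doerr and Gnewuch \cite[Proposition~2.3]{DG21} discovered that some dependence of $\gamma$ on $d$ is unavoidable. For $N=d$ they obtained $\gamma_{\DD}(\X)\ge(1-o(1))\sqrt{2\pi d/e}$, and they pointed out the large gap to $e^d$. As far as we know, neither bound has been improved since.

We show that their example is exactly extremal, in every dimension and among all sample sizes. Put $\Gamma_1=1$ and
\[
\Gamma_n=\frac{n!}{n^n}\Bigl(1-\frac1n\Bigr)^{-n(n-1)}\qquad(n\ge2),
\]
so that $\Gamma_2=2$ and $\Gamma_3=81/32$. Theorem~\ref{thm:main} states that for all $d$ and $N$
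\[
\gamma_{\DD}(\X)\le\Gamma_{\min\{d,N\}}<\sqrt{\frac{2\pi}{e}\min\{d,N\}},
\]
where the first inequality is an equality if $N\le d$. For $d=100$, say, this replaces $e^{100}$ by $15.3$. Theorem~\ref{thm:const} shows that the growth is confined to small samples and to the upper inequality. An absolute constant suffices for $N\ge2d$, and for lower negative dependence it suffices for all $d$ and $N$. As a consequence, Latin hypercube samples of any size satisfy \eqref{eq:disc} with an absolute constant in place of $\gamma=e^d$. We do not compute this constant, nor the exact correlation number for $N>d\ge2$.

The bound $e^d$ is a product of one factor $e$ for each coordinate. We treat all coordinates together. For a test set $[0,b)\setminus[0,a)$, each coordinate has only one stratum that negative association cannot handle, namely the last one that meets $[0,b_i)$. We regard this stratum as a ball thrown at the sample points. Section~\ref{sec:urn} analyzes the resulting urn model, and Section~\ref{sec:lhs} transfers the estimates to Latin hypercube samples.

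\section{Urn Models}\label{sec:urn}

In this section we reduce a general urn model to a symmetric one, which we then estimate in two ways. We first collect notation and tools.

We write $(k)_l=k(k-1)\cdots(k-l+1)$ and $0^0=1$. All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Let
\[
g_n=\Bigl(1-\frac1n\Bigr)^{n-1},\qquad L_n=-\ln g_n\qquad(n\ge1),\qquad\quad
\Lambda_n=\frac{n!\,e^n}{n^n}\qquad(n\ge0).
\]
Stirling's formula gives $\Lambda_n=\Theta(\sqrt{n+1})$. The numbers $g_n$ decrease from $g_1=1$ to $1/e$, and $g_1\cdots g_n=n!/n^n$. Hence $\Gamma_n=\prod_{i=1}^n(g_i/g_n)$ increases with $n$, and
\begin{equation}\label{eq:partial}
\frac{l!}{l^l}\,e^{lL_n}=\prod_{i=1}^l\frac{g_i}{g_n}\le\Gamma_n\qquad(1\le l\le n).
\end{equation}
The inequality $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$ and the series of the logarithm yield
\begin{equation}\label{eq:L}
0<1-L_n\le\frac1{2n-1},\qquad\quad L-1-\ln L\le\frac{(1-L)^2}{2L}\quad(0<L\le1).
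\end{equation}
The quotient $\Lambda_n/\Gamma_n=e^{n(1-L_n)}$ equals $e^2/4$ for $n=2$ and is at most $e^{3/5}$ for $n\ge3$. Thus
\begin{equation}\label{eq:185}
\Lambda_n\le1.85\,\Gamma_n\qquad(n\ge2).
\end{equation}

A finite family of random variables is \emph{negatively associated} (NA) if any two bounded non-decreasing functions of disjoint subfamilies have non-positive covariance. We use the following facts from \cite{JP83}. Independent variables, multinomial vectors and samples drawn without replacement are NA. The property passes to subfamilies, to unions of independent NA families, and to non-decreasing functions of disjoint subfamilies. If $(Y_n)$ is NA and the functions $f_n\ge0$ are all non-decreasing or all non-increasing, then
\begin{equation}\label{eq:NA}
\E\prod_n f_n(Y_n)\le\prod_n\E f_n(Y_n).
\end{equation}

\begin{definition}
Let $d\ge0$ and $1\le t\le M$ be integers. A \emph{$(d,t,M)$-model} has $d$ balls, $t$ urns, and parameters $c\in[0,1]$ and $x_i,y_i\ge0$ with $x_i+y_i\le1/M$ for $i\in[1..d]$. For each urn, ball $i$ lands there and is colored red with probability $x_i$, and it lands there and is colored blue with probability $y_i$. With probability $1-t(x_i+y_i)$ it is discarded. Each urn is marked with probability $1-c$. All balls and marks are independent.

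We put $Z_n=1$ if urn $n$ is empty and marked, or if it is non-empty and all its balls are blue. Otherwise $Z_n=0$. The model is \emph{symmetric} if there is an $x\in(0,1/M)$ with $x_i=x$ and $y_i=1/M-x$ for all $i$.
\end{definition}

Every $Z_n$ has mean
\begin{equation}\label{eq:p}
p=\prod_{i=1}^d(1-x_i)-c\prod_{i=1}^d(1-x_i-y_i).
\end{equation}
Let $p^+=p$ and $p^-=1-p$, and put
\[
P^+=\PP(Z_1=\dots=Z_t=1),\qquad P^-=\PP(Z_1=\dots=Z_t=0),\qquad R^\pm=\frac{P^\pm}{(p^\pm)^t},
\]
where $0/0=0$. We denote by $\rho^\pm(d,t,M)$ the supremum of $R^\pm$ over all $(d,t,M)$-models, and by $s^\pm(d,t,M)$ the supremum over the symmetric ones. Both equal $1$ if $d=0$ or $t=1$. Taking all $x_i=y_i=0$ shows $\rho^\pm\ge1$. Every $(d,t,M)$-model is also a $(d,t,t)$-model, so $\rho^\pm(d,t,M)\le\rho^\pm(d,t,t)$.

Our first lemma shows that only symmetric models matter. Its variational step is in the spirit of Hoeffding's treatment of sums of Bernoulli variables \cite{Hoe56}.

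\begin{lemma}\label{lem:sym}
We have
\[
\rho^+(d,t,M)\le\max_{0\le k\le d}s^+(k,t,M)
\qquad\text{and}\qquad
\rho^-(d,t,t)\le\max_{0\le k\le d,\ 1\le l\le t}s^-(k,l,l).
\]
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Fix a sign, with $M=t$ for the sign $-$, and let $\gamma\ge1$ be the claimed bound. We first treat models in which $x_iy_i=0$ for some $i$, say for $i=d$.

Let $x_d=0$, and condition on the first $d-1$ balls. This determines $Z_n$ for each urn that holds one of them. For any other urn, $Z_n$ indicates that it is marked or receives ball $d$. These indicators are NA with mean $1-c(1-y_d)$. By \eqref{eq:NA}, $P^\pm$ does not decrease if we delete ball $d$ and replace $c$ by $c(1-y_d)$. This leaves $p$ unchanged, so $R^\pm\le\gamma$ by induction.

Let $y_d=0$, and let $p'$ be the mean \eqref{eq:p} in the model without ball $d$. Then $p=(1-x_d)p'$. Ball $d$ forces $Z_n=0$ in the urn it hits, if any. The induction hypothesis therefore gives
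\begin{align*}
P^+&\le\gamma\,(1-tx_d)(p')^t\le\gamma p^t,\\
P^-&\le\gamma\bigl[(1-tx_d)(1-p')^t+tx_d(1-p')^{t-1}\bigr]\\
&=\gamma\bigl[(1-p')^t+tx_dp'(1-p')^{t-1}\bigr]\le\gamma\,(1-p'+x_dp')^t=\gamma(1-p)^t.
\end{align*}

Now fix $c$ and an attainable value of $p$, and maximize $P^\pm$ over the compact set of all corresponding parameters $(x_i,y_i)_{i=1}^d$. If some maximizer has $x_iy_i=0$ for some $i$, we are done. Assume that there is no such maximizer. It suffices to find a symmetric one.

Both $p$ and $P^\pm$ are affine in each pair $(x_i,y_i)$, which ranges over a triangle. If a maximizer has this pair in the interior, take a chord of the triangle through it on which $p$ is constant. On this chord the affine function $P^\pm$ has an interior maximum, so it is constant too. We may thus move the pair to the boundary, where our assumption forces $x_i+y_i=1/M$. We do this for every $i$.

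Write $u_i=1-x_i\in(1-1/M,1)$. As long as we keep $x_i+y_i=1/M$, the mean $p$ depends only on $\prod_iu_i$. Suppose that $u_i\ne u_j$. Since the balls play symmetric roles, $P^\pm$ has the form $\alpha_0+\alpha_1(u_i+u_j)+\alpha_2u_iu_j$ in these two variables. Consider the arc of the hyperbola $u_iu_j=\text{const}$ in $[1-1/M,1]^2$. Along it, $u_i+u_j$ has non-zero derivative at our maximizer, whence $\alpha_1=0$. So the endpoints of the arc are maximizers as well. There $x_iy_i=0$ or $x_jy_j=0$, contrary to our assumption. Hence all $u_i$ are equal.
\end{proof}

A symmetric model can be described by truncated uniform spacings. We compare their joint density with the product of the marginals. Related comparisons of Dirichlet densities with product densities appear in the work of Diaconis and Freedman \cite{DF87}.

\begin{lemma}\label{lem:dens}
Let $k\ge1$, $2\le t\le M$ and $L=L_M$, and put
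\[
\Phi(l,w)=\frac{(k)_l}{k^l}\,w^{k-l}\,e^{L(k-(k-1)w)}.
\]
Then $s^\pm(k,t,M)\le\max\{e^L,\sup\Phi(l,w)\}$, where the supremum extends over all integers $0\le l\le\min\{k,t\}$ and all $w\in[1-t/M,1]$.
\end{lemma}

\begin{proof}
Realize the balls as $k$ independent uniform points in $[0,1)$ and urn $n$ as $[\frac{n-1}M,\frac nM)$. A ball is red if its distance from the left end of its urn is less than $x$. Let $V_n$ be the least such distance in urn $n$, with $V_n=1/M$ if the urn is empty. Then $Z_n$ is determined by $V_n$ and the mark of urn $n$. Hence $P^\pm=\E\prod_n\varphi(V_n)$ and $p^\pm=\E\varphi(V_1)$ for a function $\varphi\ge0$. It suffices to bound the quotient $T$ of the joint density of $(V_n)_{n=1}^t$ and the product of its marginal densities. As reference measure in each variable we take Lebesgue measure on $[0,1/M)$ plus a unit atom at $1/M$.

Put $q=1-1/M$. The marginal density is $k(1-v)^{k-1}$ for $v<1/M$ and $q^k$ at the atom. Consider a point $(v_1,\dots,v_t)$ with exactly $l$ entries below $1/M$, and let $\sigma=\sum_nv_n$ and $\Pi=\prod_n(1-v_n)$. For $l>k$ the joint density vanishes. For $l\le k$ it equals $(k)_l(1-\sigma)^{k-l}$, because we have to choose the leftmost balls of $l$ urns, and the remaining balls must avoid a set of length $\sigma$. Thus
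\[
T=\frac{(k)_l}{k^l}\,(1-\sigma)^{k-l}\,q^{-(t-l)}\,\Pi^{-(k-1)}.
\]
If $\sigma<1/M$, then $l=t$, and $\Pi\ge1-\sigma$ gives $T\le(1-\sigma)^{-(t-1)}\le q^{-(M-1)}=e^L$.

Otherwise $w=(1-\sigma)/q$ lies in $[1-t/M,1]$. By concavity of the logarithm, $1-v\ge q^{Mv}$ on $[0,1/M]$, so $\Pi\ge q^{M\sigma}=q^{M-(M-1)w}$. Using also $t\le M$, we get
\[
T\le\frac{(k)_l}{k^l}\,w^{k-l}\,q^{(k-l)-(M-l)-(k-1)(M-(M-1)w)}=\Phi(l,w).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:t}
For all $k,t\ge1$ we have $s^\pm(k,t,t)\le\Gamma_t$.
\end{proposition}

\begin{proof}
We may assume $t\ge2$ and apply Lemma~\ref{lem:dens} with $L=L_t$. By \eqref{eq:partial}, $e^L\le\Gamma_t$. Let $j=k-l$. If $j\ge L(k-1)$, then $\Phi(l,\cdot)$ is non-decreasing on $[0,1]$, and $\Phi(l,1)\le e^L$. If $j=0$, then $\Phi(l,w)\le\frac{l!}{l^l}e^{lL}\le\Gamma_t$ by \eqref{eq:partial}.

It remains to consider $1\le j<L(k-1)$, which implies $l\ge2$. Here $\Phi(l,\cdot)$ is maximal at $w=j/(L(k-1))$, so that
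\begin{equation}\label{eq:Phimax}
\Phi(l,w)\le\frac{l!}{l^l}e^{lL}\cdot Q\cdot e^{j(L-1-\ln L)},
\qquad
Q=\frac{k!}{k^k}\,\frac{j^j}{j!}\,\frac{l^l}{l!}\Bigl(\frac k{k-1}\Bigr)^j.
\end{equation}
Since $(g_n)$ decreases and $k\ge j+2$,
\[
Q=\Bigl(\frac k{k-1}\Bigr)^j\prod_{i=1}^l\frac{g_{j+i}}{g_i}
\le\Bigl(\frac{j+2}{j+1}\Bigr)^j\frac{g_{j+1}g_{j+2}}{g_1g_2}
=2g_{j+1}\,\frac{j+1}{j+2}\le\frac2e .
\]
In the last step we used $1-L_{j+1}\le\frac1{2j+1}\le\frac1{j+2}\le\ln\frac{j+2}{j+1}$. The condition $j<L(k-1)$ is equivalent to $j(1-L)<L(l-1)$. With \eqref{eq:L} this gives
\[
j(L-1-\ln L)\le\frac{(l-1)(1-L)}2\le\frac{t-1}{2(2t-1)}<\frac14 .
\]
As $2e^{-3/4}<1$, the claim follows from \eqref{eq:Phimax} and \eqref{eq:partial}.
\end{proof}

For $k<t$ we need the smaller bound $\Gamma_k$. We obtain it by the standard method of Poissonization. Consider a symmetric $(k,t,t)$-model with $k\ge1$ and $t\ge2$. Each ball lands in a uniformly chosen urn and is blue with probability $\eps=1-tx\in(0,1)$. If $K_n$ is the number of balls in urn $n$, then
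\[
P^\pm=\E\prod_{n=1}^tf^\pm(K_n),\qquad
f^+(0)=1-c,\quad f^+(j)=\eps^j\ \ (j\ge1),\quad f^-=1-f^+ .
\]
Given a sign and $z>0$, put $W(z)=\sum_{j\ge0}f^\pm(j)z^j/j!$. Let $Y_1,\dots,Y_t$ be independent with $\PP(Y_n=j)=\mu_j:=f^\pm(j)z^j/(j!\,W(z))$, and let $S=\sum_nY_n$. Writing out the multinomial distribution of $(K_n)$ gives
\begin{equation}\label{eq:pois}
P^\pm=\frac{k!}{(tz)^k}\,W(z)^t\,\PP(S=k).
\end{equation}
Since $1-\eps^{j+1}\le2(1-\eps^j)$ for $j\ge1$, we have for both signs
\begin{equation}\label{eq:mu}
\mu_{j+1}\le\frac{2z}{j+1}\,\mu_j\qquad(j\ge1).
\end{equation}

\begin{lemma}\label{lem:pois}
In this setting the following statements hold.
\begin{itemize}
\item[(a)] For the sign $+$ there is a $z\in(0,\frac k{t-1}]$ such that
\[
R^+\le\Lambda_k\exp\Bigl(\frac{k}{4(t-1)(2t-1)}\Bigr)\PP(S=k).
\]
\item[(b)] If $c\le1-\eps$, then $R^-\le1$.
\item[(c)] Let $c>1-\eps$, $\theta\ge1$ and $z=\theta k/t$. For the sign $-$ we have $\mu_{j+1}\le z\mu_j$ for all $j\ge0$, and
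\[
R^-\le\Lambda_k\max\bigl\{\theta^{-k}e^{k/(2(t-1))},\ \theta^{t-k}e^{(\theta-1)k}\bigr\}\,\PP(S=k).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $q=1-1/t$ and $L=L_t$.

(a) With $\eta=\eps/(t-1)$ we have $p=q^k((1+\eta)^k-c)$, while $W(z)=e^{\eps z}-c$. Hence $z=\frac k{t-1}\cdot\frac{\ln(1+\eta)}\eta$ gives $W(z)=p/q^k$. The quotient $\ln(1+\eta)/\eta$ decreases in $\eta$ and so lies in $[L,1]$. In particular $tz\ge kL/q$. Now \eqref{eq:pois} yields
\[
R^+\le\frac{k!}{k^k}\,L^{-k}q^{-k(t-1)}\,\PP(S=k)=\Lambda_k\,e^{k(L-1-\ln L)}\,\PP(S=k),
\]
and we conclude with \eqref{eq:L}.

(b) Here $f^-$ is non-decreasing, so \eqref{eq:NA} applies to the multinomial vector $(K_n)$.

(c) The first claim follows from $\mu_1/\mu_0=(1-\eps)z/c$ and \eqref{eq:mu}. We have
\[
p^-=cq^k+1-(1-x)^k\qquad\text{and}\qquad W(z)=c+e^z\bigl(1-e^{-\theta kx}\bigr).
\]
Since $1-e^{-\theta kx}\le\theta(1-e^{-kx})\le\theta(1-(1-x)^k)$, it follows that $W(z)\le p^-\max\{q^{-k},\theta e^z\}$. Insert this into \eqref{eq:pois} and use
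\[
-t\ln q-1=\sum_{i\ge1}\frac1{(i+1)t^i}\le\frac1{2(t-1)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:k}
For $1\le k<t$ we have $s^\pm(k,t,t)\le\Gamma_k$.
\end{proposition}

\begin{proof}
For $k=1$, the inequality of arithmetic and geometric means gives $P^\pm=f^\pm(1)f^\pm(0)^{t-1}\le(p^\pm)^t$. Let $k\ge2$, so $t\ge3$. In view of \eqref{eq:185} it suffices to prove $R^\pm\le0.53\,\Lambda_k$. We bound $\PP(S=k)$ by two familiar mixture arguments.

\emph{The sign $+$.} We claim that $\PP(S=k)\le1/2$. If all $\mu_j\le1/2$, this follows by conditioning on $Y_2,\dots,Y_t$. Otherwise $\mu_m>1/2$ for some $m$. We can then write $Y_n=m+\xi_nY_n'$, where all $\xi_n$ and $Y_n'$ are independent and the $\xi_n$ are uniform on $\{0,1\}$. The event $S=k$ says that $\sum_n\xi_nY_n'$ equals $k-tm$, which is not zero. Given $(Y_n')$, it is impossible if all $Y_n'$ vanish. If some $Y_n'\ne0$, then for fixed values of the other bits it holds for at most one value of $\xi_n$. This proves the claim. By Lemma~\ref{lem:pois}(a),
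\[
R^+\le\tfrac12e^{1/20}\Lambda_k<0.53\,\Lambda_k .
\]

\emph{The sign $-$.} We may assume $c>1-\eps$ and use Lemma~\ref{lem:pois}(c) with $\theta=1+\frac1{3t}$. From $\frac1{3t+1}\le\ln\theta\le\frac1{3t}$ and $k\le t-1$ we get
\[
k\Bigl(\frac1{2(t-1)}-\ln\theta\Bigr)\le\frac12-\frac{t-1}{3t+1}\le\frac3{10}
\qquad\text{and}\qquad
(t-k)\ln\theta+(\theta-1)k\le\frac13 .
\]
So the maximum in the lemma is at most $e^{1/3}$.

Moreover $z<1$, so $(\mu_j)$ is non-increasing. It is therefore a mixture of the uniform distributions on $[0..r]$, $r\ge0$, with weights $(r+1)(\mu_r-\mu_{r+1})$. Condition on the indices $r_1,\dots,r_t$ chosen for $Y_1,\dots,Y_t$. If some $r_n\ge2$, then $S=k$ has probability at most $1/3$. Otherwise this probability is $\binom mk2^{-m}$, where $m$ is the number of indices equal to $1$. For $m\le2$ this is at most $1/4$, as $k\ge2$, and for $m\ge3$ it is at most $\binom m{\lfloor m/2\rfloor}2^{-m}\le3/8$. Altogether,
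\[
R^-\le\tfrac38e^{1/3}\Lambda_k<0.53\,\Lambda_k .\qedhere
\]
\end{proof}

For the dimension-free bounds we also use the Kolmogorov--Rogozin inequality \cite{Rog61}. For a sum $S$ of $t$ independent copies of a non-constant integer-valued random variable $Y$, it states that
\begin{equation}\label{eq:KR}
\max_k\PP(S=k)=O\Bigl(\bigl(t\,(1-\max_j\PP(Y=j))\bigr)^{-1/2}\Bigr).
\end{equation}

\begin{proposition}\label{prop:const}
We have
\begin{itemize}
\item[(i)] $s^-(k,t,t)=O(1)$ for all $k$ and $t$,
\item[(ii)] $s^+(k,t,t)=O(1)$ if $k\le2t/3$,
\item[(iii)] $s^+(k,t,M)=O(1)$ if $M\ge7t/6$.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume $k\ge1$ and $t\ge2$. In Lemma~\ref{lem:dens} put $j=k-l$. Since $L\le1$ and $w\le1$,
\[
\Phi(l,w)\le e\,\Lambda_k\,\frac{(kw)^j}{j!}e^{-kw}\le\frac{e\,\Lambda_k}{\max\{\Lambda_j,\Lambda_{\lfloor kw\rfloor}\}}.
\]
For the second step, note that every Poisson distribution has mass at most $1/\Lambda_n$ at $n$, and that the one with mean $kw$ has a mode at $\lfloor kw\rfloor$. This proves (iii), where $w\ge1/7$. It also proves (i) for $k>2t$, where $j\ge k/2$.

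In case (ii) we apply Lemma~\ref{lem:pois}(a). In case (i) with $k\le2t$ we may assume $c>1-\eps$ and apply Lemma~\ref{lem:pois}(c) with $\theta=1$. In both cases $z\le2$ and $R^\pm=O(\sqrt k)\,\PP(S=k)$, so it remains to show $\PP(S=k)=O(k^{-1/2})$. By \eqref{eq:mu}, $\mu_j\le4^{j-1}\mu_1/j!$ for $j\ge1$. Hence $\E Y_1\le\E Y_1^2\le C_0(1-\mu_0)$ with an absolute constant $C_0$.

If $C_0t(1-\mu_0)\le k/2$, then $S$ has mean and variance at most $k/2$, and Chebyshev's inequality gives $\PP(S=k)\le2/k$.

Next suppose that $\mu_j>5/6$ for some $j\ge1$. This can happen only in case (ii), because $\mu_j\le2\mu_{j-1}$ in case (i). The number of indices with $Y_n=0$ has mean and variance at most $t/6$, and $S=k$ requires it to be at least $t-k\ge t/3$. So $\PP(S=k)\le6/t\le4/k$.

Otherwise $t(1-\max_j\mu_j)\ge\min\{k/(2C_0),k/12\}$, and \eqref{eq:KR} completes the proof.
\end{proof}

\section{Latin Hypercube Sampling}\label{sec:lhs}

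In this section we compare Latin hypercube samples with urn models and deduce our main results. The sampling scheme is due to McKay, Beckman and Conover \cite{MBC79}.

\begin{definition}
Let $\pi_1,\dots,\pi_d$ be uniformly random bijections from $[1..N]$ to $[0..N-1]$, and let $U_{n,i}$, $n\in[1..N]$, $i\in[1..d]$, be uniform in $[0,1)$, all of them independent. The points $X_1,\dots,X_N$ with coordinates $X_{n,i}=(\pi_i(n)+U_{n,i})/N$ form a \emph{Latin hypercube sample} (LHS) in $[0,1)^d$.
\end{definition}

The points of a LHS are exchangeable, and each is distributed according to the Lebesgue measure $\lambda^d$. So it suffices to consider index sets $J=[1..t]$. For a non-empty test set $D=[0,b)\setminus[0,a)$ we have $b_i>0$, and we may assume $a_i\le b_i$ for all $i$.

\begin{lemma}\label{lem:transfer}
Let $D$ be as above and $t\in[1..N]$. Put $M_i=\lceil Nb_i\rceil$ and $M=\min_iM_i$. Then
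\begin{equation}\label{eq:lower}
\PP(X_1,\dots,X_t\notin D)\le\max_{1\le l\le t}\rho^-(d,l,l)\cdot\bigl(1-\lambda^d(D)\bigr)^t .
\end{equation}
If $M<t$, then $\PP(X_1,\dots,X_t\in D)=0$. If $M\ge t$, then
\begin{equation}\label{eq:upper}
\PP(X_1,\dots,X_t\in D)\le\exp\Bigl(-\binom t2\Bigl(\frac1M-\frac1N\Bigr)\Bigr)\,\rho^+(d,t,M)\,\lambda^d(D)^t .
\end{equation}
\end{lemma}

\begin{proof}
Let $B'=\prod_i[0,M_i/N)\supseteq D$ and $\beta=\lambda^d(B')$. The set $I=\{n\le t\mid X_n\in B'\}$ has at most $M$ elements. It depends only on $\pi_1,\dots,\pi_d$, and it does not change if the values $0,\dots,M_i-1$ of any $\pi_i$ are permuted among themselves. Conditionally on $I$, the restrictions $\pi_i|_I$ are therefore independent uniformly random injections into $[0..M_i-1]$, and the $U_{n,i}$ are still independent and uniform.

Fix $I\ne\emptyset$ and regard its elements as urns. Let $a_i'=\max\{a_i,(M_i-1)/N\}$. We place ball $i$ in urn $n\in I$ if $X_{n,i}\ge a_i'$, and color it red if $X_{n,i}\ge b_i$ and blue otherwise. Such an $n$ satisfies $\pi_i(n)=M_i-1$, so there is at most one. If there is none, the ball is discarded. Let $H=\{i\mid a_i<a_i'\}$. After adding independent marks we obtain a $(d,|I|,M)$-model with
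\[
x_i=\frac{M_i-Nb_i}{M_i},\qquad y_i=\frac{N(b_i-a_i')}{M_i},\qquad c=\prod_{i\in H}\frac{a_i}{a_i'} .
\]
By \eqref{eq:p}, its mean is $p=\lambda^d(D)/\beta$.

Now condition also on the positions and colors of all balls. The $d$ coordinates remain independent. Let $I_0\subseteq I$ be the set of empty urns. For $n\in I\setminus I_0$ we have $X_n\notin[0,a)$ and hence $\one_D(X_n)=Z_n$. For $n\in I_0$ we have $X_n\in[0,a')\subseteq[0,b)$, so $X_n\in D$ if and only if $X_{n,i}\ge a_i$ for some $i\in H$.

For $i\in H$ we have $a_i'=(M_i-1)/N$. Thus ball $i$ reveals exactly which $n\in I$, if any, has $\pi_i(n)=M_i-1$, and its color depends only on the corresponding $U_{n,i}$. Consequently $\pi_i|_{I_0}$ is a uniformly random injection into $[0..M_i-2]$, and the $U_{n,i}$, $n\in I_0$, are unaffected. It follows that the variables $\one_D(X_n)$, $n\in I_0$, are conditionally NA with mean $1-c$. The variables $Z_n$, $n\in I_0$, are conditionally independent with the same mean. Applying \eqref{eq:NA} and averaging over the balls, we find
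\begin{align}
\PP(X_n\in D\text{ for all }n\in I\mid I)&\le\rho^+(d,|I|,M)\,p^{|I|},\label{eq:c+}\\
\PP(X_n\notin D\text{ for all }n\in I\mid I)&\le\rho^-(d,|I|,|I|)\,(1-p)^{|I|}.\label{eq:c-}
\end{align}

Without any conditioning, the variables $1-\one_{B'}(X_n)$ are NA. By \eqref{eq:NA},
\[
\E(1-p)^{|I|}\le(1-p\beta)^t=\bigl(1-\lambda^d(D)\bigr)^t .
\]
Together with \eqref{eq:c-}, and with $\rho^-\ge1$ for the case $I=\emptyset$, this proves \eqref{eq:lower}.

Finally, $X_1,\dots,X_t\in D$ requires $I=[1..t]$, which is impossible for $M<t$. For $M\ge t$,
\[
\PP(I=[1..t])=\prod_{i=1}^d\frac{(M_i)_t}{(N)_t}
\le\beta^t\prod_{r=0}^{t-1}\frac{1-r/M}{1-r/N}
\le\beta^t\exp\Bigl(-\binom t2\Bigl(\frac1M-\frac1N\Bigr)\Bigr).
\]
Multiplying by \eqref{eq:c+} gives \eqref{eq:upper}.
\end{proof}

We now come to our main result. The test set that shows equality is the one of Doerr and Gnewuch \cite[Proposition~2.3]{DG21}; the new part is the upper bound.

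\begin{theorem}\label{thm:main}
Let $d,N\in\N$, and let $\X=(X_n)_{n=1}^N$ be a LHS in $[0,1)^d$. Then
\[
\gamma_{\DD}(\X)\le\Gamma_{\min\{d,N\}},
\]
with equality if $N\le d$. In particular, the largest $\DD$-correlation number of a LHS in dimension $d$ is $\Gamma_d$. Moreover, $\Gamma_n<\sqrt{2\pi n/e}$ for all $n\in\N$, and $\Gamma_n/\sqrt n\to\sqrt{2\pi/e}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:t} and~\ref{prop:k} give $s^\pm(k,l,l)\le\Gamma_{\min\{k,l\}}$ for all $k,l\ge1$. By Lemma~\ref{lem:sym} and the monotonicity of $(\Gamma_n)$,
\begin{equation}\label{eq:rho}
\rho^\pm(d,t,M)\le\rho^\pm(d,t,t)\le\Gamma_{\min\{d,t\}} .
\end{equation}
The upper bound now follows from Lemma~\ref{lem:transfer}.

Equality is trivial for $N=1$. For $2\le N\le d$ and $0<\delta<1/N$ let
\[
D=\Bigl([0,1-\tfrac1N+\delta)^N\setminus[0,1-\tfrac1N)^N\Bigr)\times[0,1)^{d-N}\in\DD .
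\]
All $N$ points lie in $D$ if and only if the indices $n_i=\pi_i^{-1}(N-1)$, $i\in[1..N]$, are distinct and satisfy $U_{n_i,i}<N\delta$. This has probability $\frac{N!}{N^N}(N\delta)^N$. As $\delta\to0$ we have $\lambda^d(D)\sim N\delta g_N$, so $\PP(X_1,\dots,X_N\in D)/\lambda^d(D)^N\to\Gamma_N$.

Finally, expanding the logarithm shows that
\[
\Gamma_n=\Lambda_ne^{-n(1-L_n)}=\Lambda_n\exp\Bigl(-\frac12-\frac1{6n}-\sum_{i\ge3}\frac1{i(i+1)n^{i-1}}\Bigr).
\]
The last two claims thus follow from $\sqrt{2\pi n}<\Lambda_n<\sqrt{2\pi n}\,e^{1/(12n)}$, see \cite{Rob55}.
\end{proof}

The extremal example uses at most $d$ points and concerns the upper inequality. The next theorem shows that unbounded growth requires the upper inequality and fewer than $2d$ points.

\begin{theorem}\label{thm:const}
There is an absolute constant $C\ge1$ such that every LHS $\X=(X_n)_{n=1}^N$ in $[0,1)^d$ has the following properties.
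\begin{itemize}
\item[(i)] For every $D\in\DD$, the variables $\one_D(X_1),\dots,\one_D(X_N)$ are lower $C$-negatively dependent.
\item[(ii)] If $N\ge2d$, then $\gamma_{\DD}(\X)\le C$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:lower}, Lemma~\ref{lem:sym} and Proposition~\ref{prop:const}(i). For part (ii) it remains to bound the factor in front of $\lambda^d(D)^t$ in \eqref{eq:upper}. If $t\ge3d/2$, then $\rho^+(d,t,M)\le\rho^+(d,t,t)=O(1)$ by Lemma~\ref{lem:sym} and Proposition~\ref{prop:const}(ii). If $M\ge7t/6$, then $\rho^+(d,t,M)=O(1)$ by Lemma~\ref{lem:sym} and Proposition~\ref{prop:const}(iii). In the remaining case we have $t<3d/2\le3N/4$ and $M<7t/6$, so
\[
\frac1M-\frac1N\ge\frac6{7t}-\frac3{4t}=\frac3{28t}.
\]
By \eqref{eq:rho}, the factor is then at most $e^{-3(t-1)/56}\,\Gamma_t=O(1)$.
\end{proof}

Up to an absolute factor in the failure probability, a LHS thus satisfies the bound that \eqref{eq:disc} gives for independent points.

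\begin{corollary}
For all $d,N\in\N$ and $\tau>0$, a LHS $\X$ of $N$ points in $[0,1)^d$ satisfies
\[
\PP\Bigl(D^*_N(\X)>\tau\sqrt{d/N}\Bigr)\le\min\{C,\Gamma_d\}\exp\bigl(-(1.6741\,\tau^2-10.7042)\,d\bigr).
\]
\end{corollary}

\begin{proof}
For $\tau^2\le2$ the right-hand side exceeds $1$. For $\tau^2>2$ and $N<2d$ the left-hand side vanishes, since $D_N^*\le1$. For $N\ge2d$ combine \eqref{eq:disc} with Theorems~\ref{thm:main} and~\ref{thm:const}.
\end{proof}

\begin{remark}
The constant in Theorem~\ref{thm:const}(i) cannot be smaller than $e^{1/e}=1.444\ldots$. To see this, let $2\le N\le d$ and $\xi>0$. Take $B=[0,1-\delta)^d$, let $A$ be the anchored cube of volume $\xi d\delta$, and put $D=B\setminus A$. As $\delta\to0$, we have $1-\lambda^d(D)\sim(1+\xi)d\delta$, and eventually $A$ can hold at most one point of the sample. The probability that all points lie outside $B$ is asymptotic to $(d)_N\,\delta^N$. The probability that one point lies in $A$ and all others lie outside $B$ is asymptotic to $N\xi d\delta\,(d)_{N-1}\bigl(\frac{N\delta}{N-1}\bigr)^{N-1}$. Hence
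\[
\lim_{d\to\infty}\lim_{\delta\to0}\frac{\PP(X_1,\dots,X_N\notin D)}{(1-\lambda^d(D))^N}=\frac{1+N\xi/g_N}{(1+\xi)^N}.
\]
For $\xi=(1-1/e)/N$, the right-hand side tends to $e^{1/e}$ as $N\to\infty$.
\end{remark}

\end{document}
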